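\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\trace}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^\intercal}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Screening Length for the Local Fusion of Linearized Distance Measurements with Unknown Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Agents that cannot track the correlations between their errors localize with consistent filters such as Split Covariance Intersection (SCI). This paper determines how far these filters can carry the accuracy of anchors. The network is static, the distance measurements are linearized, and each agent estimates only its own position and uses only its own links. For every such network, we characterize exactly the smallest variance that a sequence of consistent updates, linear or not, can guarantee in a given direction. Pairwise SCI approaches this limit if the agents may keep several estimators. In a Poisson network of mean degree $k$ in $\R^n$, the guaranteed variance grows exponentially with the distance $L$ to the anchors, on the length scale $\ell=k^{2/(n-1)}$. When $L\gg\log k$, with high probability every bound exceeds that of the anchors by a factor $\exp(cL/\ell)$, unless the initial bound is already smaller. When $k\gg\log L$, SCI matches this exponent up to a constant factor. In the latter regime, the exponential loss disappears if the agents also use the distances between their neighbors.
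\end{abstract}

\section{Introduction}

A main purpose of cooperative localization is to extend positioning into regions that satellite signals do not reach. The agents outside the region act as \emph{anchors}, and their accuracy is relayed inward by measurements of the distances between neighbors. When the joint statistics of the errors are known, the limits of such relaying are described by Fisher information \cite{shen2010}. For measurements of relative position vectors on lattice-like graphs, the optimal variance grows at most linearly with the distance to the reference node \cite{barooah2009}.

In a large network the joint statistics are usually unavailable. A common design lets each agent estimate its own position, with a covariance bound that must hold for every correlation \cite{carrillo2013,cros2023distance}. The standard tools are Covariance Intersection (CI) \cite{julier1997} and Split Covariance Intersection (SCI) \cite{julier2001}. A single linear fusion of two estimators is now well understood. CI is optimal for it \cite{reinhardt2015}, also for partial states \cite{trumpf2025}, and SCI is optimal when the errors have independent components \cite{cros2023optimality,cros2025}. With more estimators, CI can be suboptimal \cite{ajgl2018}. For one distance measurement, Cros, Amblard, Prieur and Da Rocha \cite{cros2023distance} found a threshold: in dimension $n$, SCI reduces the determinant of an agent's bound if and only if the helper's variance along the link is less than $1/n$ times the agent's own. The measurement noise does not enter this condition.

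This threshold suggests that something is lost at each hop. It does not say whether the loss accumulates, or whether better filters, more helpers or more iterations would avoid it. We are not aware of earlier answers to these questions. Chang, Chen and Mehta \cite{chang2021} observe that filters in which each agent keeps only its own state are very conservative. They prove boundedness in time for a different scheme, in which every robot estimates the whole team. Ding et al.\ \cite{ding2023} propagate uncertainty sets along a chain of distance measurements and leave the analysis of the error to future work.

We answer these questions for static networks and linearized measurements, when each agent uses only its own links. There are three contributions.
\begin{enumerate}
\item For every network, we determine the best variance that any sequence of consistent updates can guarantee in a given direction (Theorem~\ref{the:limit}). The updates may be nonlinear and may involve all the neighbors at once. The pairwise filter of \cite{cros2023distance} approaches the limit if the agents may store several estimators.
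\item In a Poisson network of mean degree $k$, this variance grows exponentially with the distance $L$ to the anchors, until it reaches the initial variance. We call this effect \emph{screening}. For $\log k\ll L\le\exp(ck)$, its length scale is of order $k^{2/(n-1)}$ communication radii, that is, $k^2$ in the plane and $k$ in space (Theorem~\ref{the:poisson}).
\item If an agent may also use the distances between $n+1$ of its neighbors, then for $L\le\exp(ck)$ a consistent filter has at most quadratic growth in $L$. With repeated measurements it approaches the accuracy of the anchors (Theorem~\ref{the:remedy}).
\end{enumerate}

Section~\ref{sec:problem} defines the admissible updates. Section~\ref{sec:limit} computes their limit, and Section~\ref{sec:reach} derives the screening from it. Section~\ref{sec:remedy} shows how to remove the screening. Section~\ref{sec:discussion} discusses the results, and Section~\ref{sec:conclusion} lists open questions.

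\bigbreak
\textbf{Notation.}
The dimension is $n\ge2$. The Euclidean norm is $\norm{\cdot}$ and its closed unit ball is $\mathbb{B}$. The Loewner order is written $\preceq$. For $P\succ0$, let $\mathcal{E}_P=\{x \mid x\T P^{-1}x\le1\}$, so that $x\in\mathcal{E}_P$ if and only if $xx\T\preceq P$. The support function of a compact convex set $K$ is $v\mapsto\max_{x\in K}v\T x$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

\section{Problem statement}\label{sec:problem}

\begin{definition}
A pair $(\hat x,P)$ is a \emph{consistent} estimator of a random vector $x$ if the error $\tilde x=x-\hat x$ satisfies $\E[\tilde x]=0$ and $\E[\tilde x\tilde x\T]\preceq P$. The matrix $P$ is its \emph{bound}.
\end{definition}

The agents are the vertices of a finite or countable undirected graph with finite degrees, whose edges are called \emph{links}. Agent $A$ has a random position $x_A\in\R^n$ and a fixed linearization point $p_A$. These points are distinct. As in \cite{cros2023distance}, a measurement on the link $AB$ is
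\begin{equation}\label{eq:measurement}
z=u_{BA}\T(x_A-x_B)+\tilde z,\qquad u_{BA}=\frac{p_A-p_B}{\norm{p_A-p_B}}.
\end{equation}
The noise $\tilde z$ is centered with variance $\sigma_m^2$. It is independent of the positions, of the existing estimators and of the other noises. A link may be measured any number of times. Each agent starts with a consistent estimator of its position, with bound $P_A^0\succeq\sigma^2I$, where $\sigma>0$.

\begin{definition}\label{def:update}
A \emph{local update} of $A$ takes as input finitely many estimators held by $A$ and by its neighbors, each estimating the position of its holder, and finitely many new measurements on links incident to $A$. It returns a measurable function $\hat x_F$ of these data and a deterministic matrix $P_F$. The inequality
\[
\E[(x_A-\hat x_F)(x_A-\hat x_F)\T]\preceq P_F
\]
must hold for every joint law of the positions and input estimators under which each input is consistent.
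\end{definition}

The output is not required to be unbiased. This only strengthens our lower bounds, and all the filters that we construct are unbiased. The basic example is the SCI filter \cite{julier2001,cros2023distance}. From bounds $P_A$ and $P_B$, one measurement and a weight $\omega\in[0,1)$, it produces a consistent linear estimator of $x_A$ with
\begin{equation}\label{eq:sci}
P_F^{-1}=(1-\omega)P_A^{-1}+\omega\,\frac{u_{BA}u_{BA}\T}{\sigma_B^2+\omega\sigma_m^2},
\qquad \sigma_B^2=u_{BA}\T P_Bu_{BA}.
\end{equation}

\begin{definition}
A bound is \emph{attainable} by $A$ if $A$ holds it after some finite sequence of local updates in the network. It is \emph{SCI-attainable} if all these updates can be taken of the form \eqref{eq:sci}. The agents may keep all their past estimators, and the sequence may be designed with knowledge of the graph, the linearization points and the initial bounds.
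\end{definition}

\begin{problem}\label{pro:main}
Given an agent $A$ and a vector $v$, find the infimum of $v\T Pv$ over the bounds $P$ attainable by $A$. Determine how it grows with the distance from $A$ to the accurately localized agents.
\end{problem}

\section{SCI for a network of distance measurements}\label{sec:limit}

Two displacements of $A$ and $B$ with the same projection on $u_{BA}$ leave \eqref{eq:measurement} unchanged. This is the condition that defines an infinitesimal flex of a bar framework. We need a version of it for sets.

\begin{definition}
A \emph{flex} is a family $(K_A)$ of nonempty compact convex sets, symmetric about the origin, such that $K_A\subseteq\mathcal{E}_{P_A^0}$ for every agent and $u_{BA}\T K_A=u_{BA}\T K_B$ for every link.
\end{definition}

For instance, the constant family $K_A=\sigma\mathbb{B}$ is a flex. The next lemma is a network form of the fact that a consistent bound must contain the intersection of the input ellipsoids \cite{reinhardt2015}.

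\begin{lemma}\label{lem:flex}
If $(K_A)$ is a flex and $P$ is attainable by $A$, then $xx\T\preceq P$ for all $x\in K_A$.
\end{lemma}
\begin{proof}
The property holds for the initial bounds. Assume that it holds for the inputs of a local update of $A$, and let $x\in K_A$. For each neighbor $B$, choose $b_B\in K_B$ with $u_{BA}\T b_B=u_{BA}\T x$. Let $\epsilon$ be a uniform random sign, and set
\[
x_A=p_A+\epsilon x,\qquad x_B=p_B+\epsilon b_B.
\]
Let every input estimator be constant and equal to the linearization point of its holder. The input errors are $\epsilon x$ and $\epsilon b_B$, so all the inputs are consistent. Each measurement equals $\norm{p_A-p_B}+\tilde z$. Hence $\hat x_F$ is independent of $\epsilon$, and for every $v$,
\[
v\T P_Fv\ge\E\big[(v\T(p_A-\hat x_F)+\epsilon\,v\T x)^2\big]\ge(v\T x)^2.\qedhere
\]
\end{proof}

The largest flex is found by constraint propagation, as in arc consistency algorithms \cite{mackworth1977} and set-membership filters \cite{ding2023}. Let $K_A^0=\mathcal{E}_{P_A^0}$, let $h_A^t$ be the support function of $K_A^t$, and define
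\begin{equation}\label{eq:iteration}
K_A^{t+1}=\big\{x\in K_A^0 \ \big|\ |u_{BA}\T x|\le h_B^t(u_{BA})\text{ for every neighbor }B\big\}.
\end{equation}
This map is monotone and $K_A^1\subseteq K_A^0$. The sets therefore decrease to compact convex symmetric sets $K_A^*$, and $h_A^t$ decreases to the support function $h_A$ of $K_A^*$. By induction, every flex is contained in $(K_A^t)$. In particular, $K_A^*\supseteq\sigma\mathbb{B}$. The limit is a fixed point of \eqref{eq:iteration}, so $h_A(u_{BA})\le h_B(u_{BA})$. Exchanging $A$ and $B$ gives
\begin{equation}\label{eq:link}
h_A(u_{BA})=h_B(u_{BA}).
\end{equation}
Thus $(K_A^*)$ is the largest flex.

The support function of a finite intersection of closed convex sets with a common interior point is the infimal convolution of their support functions, and the infimum is attained \cite[Cor.~16.4.1]{rockafellar1970}. Therefore
\begin{equation}\label{eq:dual}
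h_A^{t+1}(v)=\min\Big\{h_A^0(v')+\sum_B|\gamma_B|\,h_B^t(u_{BA})\ \Big|\ v=v'+\sum_B\gamma_Bu_{BA}\Big\},
\end{equation}
where $B$ runs over the neighbors of $A$.

To show that SCI reaches these values, we first remove the measurement noise.

\begin{lemma}\label{lem:mix}
For each neighbor $B$ of $A$, let $r_B>0$ be such that the infimum of $u_{BA}\T P_Bu_{BA}$ over the SCI-attainable bounds of $B$ is at most $r_B^2$. Let $Y$ be a convex combination of the matrices
\[
Y_0=(P_A^0)^{-1},\qquad Y_B=u_{BA}u_{BA}\T/r_B^2.
\]
Then for every $\eta\in(0,1)$, agent $A$ has an SCI-attainable bound $P$ with $P^{-1}\succeq(1-\eta)Y$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:sci} $R$ times in a row, with the same estimator of $B$, new measurements and the weight $\omega'=1-(1-\omega)^{1/R}$. The resulting inverse bound is
\[
(1-\omega)P_A^{-1}+\omega\,\frac{u_{BA}u_{BA}\T}{\sigma_B^2+\omega'\sigma_m^2},
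\]
and $\omega'\to0$ as $R\to\infty$. Let $\omega_0,\omega_1,\dots$ be the weights of $Y$. After mixing $Y$ with an arbitrarily small amount of $Y_0$, we may assume $\omega_0>0$. Start from $P_A^0$ and treat the neighbors in turn, the $i$th with $\omega=\omega_i/(\omega_0+\dots+\omega_i)<1$. This yields $Y$ with each $r_B^2$ replaced by $\sigma_B^2+\omega'\sigma_m^2$. That number can be made smaller than any number exceeding $r_B^2$.
\end{proof}

The following theorem solves the first part of Problem~\ref{pro:main}. The two choices of weights in its proof are those of Elfving \cite{elfving1952} and of Kiefer and Wolfowitz \cite{kiefer1960} in the design of experiments.

\begin{theorem}\label{the:limit}
For every agent $A$, every vector $v$ and every noise variance $\sigma_m^2$,
\begin{equation}\label{eq:limit}
\inf_{P\text{ attainable by }A}v\T Pv=\inf_{P\text{ SCI-attainable by }A}v\T Pv=h_A(v)^2.
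\end{equation}
Moreover, for every $\eta>0$, there is one SCI-attainable bound $P$ such that $v\T Pv\le(n+\eta)h_A(v)^2$ for all $v$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:flex}, applied to $(K_A^*)$, shows that both infima are at least $h_A(v)^2$. We prove by induction on $t$ that the second is at most $h_A^t(v)^2$, for all $A$ and $v$. This is clear for $t=0$.

Let $v\ne0$, $h=h_A^{t+1}(v)$ and $r_B=h_B^t(u_{BA})$. Take a minimizer in \eqref{eq:dual}, and let $Y$ be the combination in Lemma~\ref{lem:mix} with weights $\omega_0=h_A^0(v')/h$ and $\omega_B=|\gamma_B|r_B/h$. For every $x$,
\[
|v\T x|\le h\Big(\omega_0\sqrt{x\T Y_0x}+\sum_B\omega_B\sqrt{x\T Y_Bx}\Big)\le h\sqrt{x\T Yx}.
\]
The bound of Lemma~\ref{lem:mix} thus satisfies $(1-\eta)vv\T\preceq h^2P^{-1}$, that is, $v\T Pv\le h^2/(1-\eta)$. This completes the induction, and $t\to\infty$ gives \eqref{eq:limit}.

For the last claim, take $r_B=h_B(u_{BA})$ and let $Y$ maximize the determinant among the convex combinations. Differentiating from $Y$ toward any generator $Y_i$ gives $\trace(Y^{-1}Y_i)\le n$, hence $Y_i\preceq nY$. Since $K_A^*=\{x\mid x\T Y_ix\le1\text{ for all }i\}$, we get $\mathcal{E}_{Y^{-1}}\subseteq\sqrt n\,K_A^*$. Thus $v\T Y^{-1}v\le n\,h_A(v)^2$ for all $v$, and Lemma~\ref{lem:mix} concludes.
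\end{proof}

\section{Reach of the cooperation}\label{sec:reach}

From now on $P_A^0=s_A^2I$, where $s_A=\sigma$ for the anchors and $s_A=M\ge\sigma$ for the other agents. A large $M$ models agents with almost no initial information.

\subsection{General network}

By \eqref{eq:link}, accuracy along a link passes from one end to the other without loss. The loss comes from changes of direction. If two links make angles $\pm\theta$ with a unit vector $v$, the decomposition of $v$ along them in \eqref{eq:dual} has $\sum|\gamma_B|=1/\cos\theta$.

For unit vectors, let $d(u,u')=\min\{\norm{u-u'},\norm{u+u'}\}$. The \emph{mean turn} of a path whose $m\ge2$ successive links have directions $u_1,\dots,u_m$ is
\[
\frac1{m-1}\sum_{i=1}^{m-1}d(u_i,u_{i+1}).
\]
The loss in a small turn is quadratic in its angle. One could therefore hope to circulate the information in loops, so as to divide each turn into many smaller ones. The next theorem shows that the simple paths, those with no repeated agent, nevertheless give a lower bound. Its proof controls a truncated variation \cite{lochowski2013} of the direction of a random walk.

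\begin{theorem}\label{the:turn}
Let $A$ be $H\ge2$ hops away from the nearest anchor. Assume that every simple path from $A$ to an anchor has mean turn at least $\alpha>0$. Then every bound attainable by $A$ satisfies
\[
P\succeq\min\big\{M^2,\ \sigma^2\exp\big(\alpha^2(H-1)/8\big)\big\}\,I.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{the:limit}, it suffices to bound $h_A^t(v)^2$ from below for every $t$ and every unit vector $v$.

\emph{A random walk.} We define agents $A_j$ and unit vectors $v_j$, starting from $(A_0,v_0)=(A,v)$. At a step $j<t$, take a minimizer $v_j=v'+\sum_B\gamma_Bu_{BA_j}$ in the expression \eqref{eq:dual} of $h_{A_j}^{t-j}(v_j)$. Let
\[
S_j=\norm{v'}+\sum_B|\gamma_B|\ge1.
\]
With probability $|\gamma_B|/S_j$, move to $A_{j+1}=B$ and set $v_{j+1}=\operatorname{sign}(\gamma_B)u_{BA_j}$. With probability $\norm{v'}/S_j$, set $A_{j+1}=A_j$ and $v_{j+1}=v'/\norm{v'}$, and stop. The walk also stops after $t$ steps. Let $T\le t$ be its number of steps, and let $\E_j$ denote expectation given the first $j$ steps.

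Put $f_j=h_{A_j}^{t-j}(v_j)$ for $j<T$, and $f_T=s_{A_T}$. By construction, on the event $j<T$,
\begin{equation}\label{eq:walk}
f_j=S_j\,\E_j[f_{j+1}],\qquad v_j=S_j\,\E_j[v_{j+1}].
\end{equation}
The first identity and the concavity of the logarithm give
\begin{equation}\label{eq:jensen}
\log h_A^t(v)\ge\E\Big[\log s_{A_T}+\sum_{j<T}\log S_j\Big].
\end{equation}

\emph{A reference direction.} Let $\delta=\alpha/4$ and $w_0=v_0$. Set $w_{j+1}=w_j$ if $\norm{v_{j+1}-w_j}\le\delta$, and $w_{j+1}=v_{j+1}$ otherwise. Then $\norm{v_j-w_j}\le\delta$ for all $j$, and every nonzero jump of $w$ is longer than $\delta$. In both cases,
\[
\norm{v_{j+1}-w_j}^2=\norm{v_{j+1}-w_{j+1}}^2+\norm{w_{j+1}-w_j}^2.
\]
All these vectors have unit length, so the second identity in \eqref{eq:walk} yields
\[
\E_j\norm{v_{j+1}-w_j}^2-\norm{v_j-w_j}^2=2(1-1/S_j)\,w_j\T v_j\le2\log S_j.
\]
Let $V=\sum_{j<T}\norm{w_{j+1}-w_j}^2$. Summing over $j<T$ and using $w_0=v_0$ gives $\E[V]\le2\,\E\sum_{j<T}\log S_j$. With \eqref{eq:jensen},
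\begin{equation}\label{eq:variation}
\log h_A^t(v)^2\ge\E\big[\log s_{A_T}^2+V\big].
\end{equation}

\emph{Erasing the loops.} If $A_T$ is not an anchor, the quantity in brackets is at least $\log M^2$. Otherwise, erase the loops of the walk in chronological order. What remains is a simple path from $A$ to an anchor, with $m\ge H$ links. Up to sign, their directions are $v_{j_1},\dots,v_{j_m}$ for some times $j_1<\dots<j_m$. Hence
\begin{align*}
V&\ge\delta\sum_{j<T}\norm{w_{j+1}-w_j}\ge\delta\sum_{i<m}\big(\norm{v_{j_{i+1}}-v_{j_i}}-2\delta\big)\\
&\ge\delta(\alpha-2\delta)(m-1)\ge\alpha^2(H-1)/8.
\end{align*}
Inserting the two cases in \eqref{eq:variation} proves the claim.
\end{proof}

\subsection{Particular case of Poisson networks}\label{sec:poisson}

Place an agent $O$ at the origin, and let the other linearization points form a homogeneous Poisson process with mean number $k\ge1$ of points in $\mathbb{B}$. Two agents are linked if their points are at distance at most $1$. The anchors are the agents with $\norm{p_A}\ge L$, where $L\ge2$. Thus $O$ is at the center of a region of radius $L$ without satellite coverage. In this subsection, probabilities and expectations refer to the placement of the agents. Define
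\[
\ell=k^{2/(n-1)}.
\]

Such a network contains arbitrarily well aligned triples of agents. However, long simple paths cannot be well aligned on average.

\begin{lemma}\label{lem:turn}
With probability at least $1-4k2^{-L}$, every simple path from $O$ with at least $L$ links has mean turn at least $\alpha=\mathrm{e}^{-1}(2k)^{-1/(n-1)}$.
\end{lemma}
\begin{proof}
Let $U_1,U_2,\dots$ be independent uniform unit vectors. By rotation invariance, the variables $D_i=d(U_i,U_{i+1})$ are independent and identically distributed. By the multivariate Mecke formula \cite[Thm.~4.4]{last2017}, the expected number of simple paths from $O$ with $m$ links and mean turn less than $\alpha$ is
\begin{equation}\label{eq:mecke}
k^m\Pr\big[D_1+\dots+D_{m-1}<\alpha(m-1)\big].
\end{equation}
If $\phi\in[0,\pi/2]$ is the angle between the lines spanned by $U_1$ and $U_2$, then $D_1=2\sin(\phi/2)\ge\sin\phi$. The density of $\sin\phi$ on $[0,1)$ is proportional to $r^{n-2}(1-r^2)^{-1/2}$. Its second factor is increasing, so $\Pr[D_1\le r]\le r^{n-1}$. For $\lambda=(n-1)/\alpha$,
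\[
\E[\mathrm{e}^{-\lambda D_1}]\le\int_0^\infty\lambda\mathrm{e}^{-\lambda r}r^{n-1}\,dr=\frac{(n-1)!}{\lambda^{n-1}}\le\alpha^{n-1}.
\]
The Chernoff bound shows that \eqref{eq:mecke} is at most $k^m(\mathrm{e}\alpha)^{(n-1)(m-1)}=k2^{1-m}$. The sum over $m\ge L$ is at most $4k2^{-L}$.
\end{proof}

For the converse, we decompose a vector along nearly parallel links, at a relative cost of order $1/\ell$ per hop. The directions drift when this step is repeated, and they must be steered toward the anchors. A suitable norm accounts for the cost of this steering. Fix a unit vector $g$, and let $N$ be the norm whose unit ball is the Minkowski sum $[-g,g]+\frac12\mathbb{B}$. It satisfies
\begin{equation}\label{eq:norm}
\tfrac23\norm{v}\le N(v)\le2\norm{v}.
\end{equation}

Let $c_0\le1/20$ be a sufficiently small positive constant depending only on $n$. Call the network \emph{dense} if every ball of radius $c_0$ inside $(2L+2)\mathbb{B}$ contains an agent. Each such ball contains a cube of a fixed grid, so a union bound over the cubes gives
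\begin{equation}\label{eq:dense}
\Pr[\text{the network is dense}]\ge1-CL^n\mathrm{e}^{-ck}.
\end{equation}

\begin{lemma}\label{lem:split}
There is a measurable rule with the following properties. Given $p,v\in\R^n$ with $g\T p\ge0$, it inspects only the agents in the slab $\{x\mid\frac12<g\T(x-p)<1\}$. It either fails, or returns finitely many agents $B_i$ of this slab within distance $1$ of $p$, and vectors $v_i$ parallel to $p_{B_i}-p$, such that $v=\sum_iv_i$. For fixed $p$ and $v$,
\begin{equation}\label{eq:split}
\E\Big[\mathbf{1}_{\mathrm{success}}\sum_iN(v_i)\Big]\le(1+C/\ell)\,N(v).
\end{equation}
The rule succeeds if the network is dense and $\norm{p}\le2L$.
\end{lemma}
\begin{proof}
Let $\Gamma=\{g+\nu/2\mid\norm{\nu}=1,\ g\T\nu\ge0\}$. The unit sphere of $N$ consists of $\Gamma$, $-\Gamma$ and segments joining them. We can therefore write, measurably in $v$,
\begin{equation}\label{eq:caps}
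v=ay+a'y',\qquad y,y'\in\Gamma,\qquad |a|+|a'|=N(v).
\end{equation}

Consider $y=g+\nu/2\in\Gamma$, and let $\zeta\perp\nu$ with $\norm{\zeta}\le\frac12$. Then $\norm{y+\zeta-g}=(\frac14+\norm{\zeta}^2)^{1/2}$. This is at most $\frac12+\norm{\zeta}^2$, so \eqref{eq:norm} gives
\begin{equation}\label{eq:tangent}
N(y+\zeta)\le1+2\norm{\zeta}^2.
\end{equation}
It is also at most $1/\sqrt2$, so the angle between $y+\zeta$ and $g$ is at most $\pi/4$.

Choose an orthonormal basis of $\nu^\perp$, measurably in $\nu$. For each of its $2^{n-1}$ open orthants $Q$ and for $0<r\le\frac12$, let
\[
\mathcal{R}(y,Q,r)=\Big\{s\,\frac{y+\zeta}{\norm{y+\zeta}}\ \Big|\ \tfrac34<s<1,\ \zeta\in Q,\ \norm{\zeta}<r\Big\}.
\]
Every $\xi$ in this set satisfies $\frac12<g\T\xi<1$, because $\frac34\cos\frac\pi4>\frac12$. Since $\frac12\le\nu\T(y+\zeta)\le\norm{y+\zeta}\le2$, the parametrization by $(s,\zeta)$ is bi-Lipschitz, uniformly in $y$. Hence $\mathcal{R}(y,Q,r)$ has volume at least $cr^{n-1}$, and $\mathcal{R}(y,Q,\frac12)$ contains a ball of radius $c_0$.

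The rule succeeds if each of the $2^n$ sets $p+\mathcal{R}(y,Q,\frac12)$ and $p+\mathcal{R}(y',Q',\frac12)$ contains an agent. This proves the last claim. In each set, the rule selects the agent with the smallest $\norm{\zeta}$. Let $Z$ be the largest of these norms. For $r\le\frac12$,
\[
\Pr[\text{success and }Z\ge r]\le2^n\exp(-ckr^{n-1}).
\]
Integrating against $2r\,dr$ gives $\E[\mathbf{1}_{\mathrm{success}}Z^2]\le C/\ell$.

The vectors $\zeta_Q$ selected for $y$ lie one in each orthant. No linear form is positive on all of them, so their convex hull contains $0$. Thus $y$ is a convex combination of the vectors $y+\zeta_Q$, each of which points from $p$ to a selected agent. The same holds for $y'$, and we take the weights of least Euclidean norm. Substituting in \eqref{eq:caps} and using \eqref{eq:tangent} gives $\sum_iN(v_i)\le(1+2Z^2)N(v)$, which proves \eqref{eq:split}.
\end{proof}

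The two lemmas give the screening length.

\begin{theorem}\label{the:poisson}
In the Poisson network, for all $M\ge\sigma$ and all $\sigma_m\ge0$, the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-4k2^{-L}$, every bound attainable by $O$ satisfies
\[
P\succeq\min\Big\{M^2,\ \sigma^2\exp\Big(\frac{L-1}{240\,\ell}\Big)\Big\}\,I.
\]
\item[(b)] For every $\eta\in(0,1)$, with probability at least $1-\eta-CL^n\mathrm{e}^{-ck}$, agent $O$ has an SCI-attainable bound such that
\[
P\preceq\frac{C}{\eta^2}\,\sigma^2\exp\Big(\frac{CL}{\ell}\Big)\,I.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Every path from $O$ to an anchor has at least $L$ links. Apply Theorem~\ref{the:turn} with the $\alpha$ of Lemma~\ref{lem:turn}, for which $\alpha^2/8\ge1/(32\mathrm{e}^2\ell)\ge1/(240\ell)$.

(b) For $g\T p\ge0$, define $W(p,v)$ recursively. If $g\T p\ge L$, let $W(p,v)=\sigma\norm{v}$. Otherwise apply the rule of Lemma~\ref{lem:split}, and let
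\[
W(p,v)=\mathbf{1}_{\mathrm{success}}\sum_iW(p_{B_i},v_i).
\]
Each step increases $g\T p$ by more than $\frac12$, so the depth of the recursion is at most $\lceil2L\rceil$. The variable $W(p,v)$ depends only on the agents in the half-space $\{x\mid g\T(x-p)>\frac12\}$.

In particular, once $p_{B_i}$ and $v_i$ are given, $W(p_{B_i},v_i)$ depends only on the agents with $g\T(x-p)>1$. They are independent of the agents inspected by the rule. Conditioning on the latter and using \eqref{eq:norm} and \eqref{eq:split}, we get by induction on $j$
\[
\E[W(p,v)]\le\tfrac32\,\sigma\,(1+C/\ell)^jN(v)\qquad\text{if }g\T p\ge\max\{0,L-j/2\}.
\]
Hence $\E[W(0,v)]\le3\sigma\exp(CL/\ell)$ for every unit vector $v$.

Suppose that the network is dense. Starting from the origin, the rule is applied only at points with $\norm{p}\le2L$, so it never fails. At an agent $A$, subadditivity and \eqref{eq:link} give
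\[
h_A(v)\le\sum_ih_A(v_i)=\sum_ih_{B_i}(v_i).
\]
The recursion ends at anchors, where $h_A(v)\le\sigma\norm{v}$. Therefore $h_O(v)\le W(0,v)$.

Let $e_1,\dots,e_n$ be an orthonormal basis. In a dense network, every unit vector $v$ satisfies $h_O(v)\le\sum_ih_O(e_i)\le\sum_iW(0,e_i)$. By Markov's inequality, the last sum is at most $3n\sigma\eta^{-1}\exp(CL/\ell)$ with probability at least $1-\eta$. The claim follows from \eqref{eq:dense} and the last part of Theorem~\ref{the:limit}.
\end{proof}

\section{Fusion of the distances between neighbors}\label{sec:remedy}

In the proof of Lemma~\ref{lem:flex}, the displacements of the neighbors are chosen separately. A measurement between two neighbors could detect them. We now give $A$ access to such measurements, which Definition~\ref{def:update} excludes. Each agent still estimates only its own position, and all correlations between estimators remain unknown. The filter is a linearized form of the barycentric iteration of Khan, Kar and Moura \cite{khan2009}, to which we attach a consistent bound.

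Let $B_0,\dots,B_n$ be pairwise linked neighbors of $A$. Assume that the vectors $q_i=p_{B_i}-p_A$ span $\R^n$, and that $\sum_i\lambda_iq_i=0$ for some weights $\lambda_i\ge0$ of sum $1$. Let the vector $z$ contain, for each link among these $n+2$ agents, the average of $R$ new measurements.

\begin{lemma}\label{lem:barycentric}
There is a matrix $G$, depending only on the $q_i$ and $\lambda_i$, such that for all consistent estimators $(\hat x_{B_i},P_{B_i})$, the pair
\begin{equation}\label{eq:barycentric}
\hat x_F=\sum_i\lambda_i\hat x_{B_i}-Gz,\qquad P_F=\sum_i\lambda_iP_{B_i}+\frac{\sigma_m^2}{R}\,GG\T
\end{equation}
is a consistent estimator of $x_A$. If $\norm{q_i}\le1$ and $\sum_iq_iq_i\T\succeq cI$, then $GG\T\preceq CI$.
\end{lemma}
\begin{proof}
Let $y_i=x_{B_i}-x_A$ and $\bar y=\sum_i\lambda_iy_i$. The numbers $a_i=q_i\T y_i$ and $a_{ij}=(q_i-q_j)\T(y_i-y_j)$ are the noiseless measurements multiplied by the lengths of the links, with $a_{ii}=0$. Since $a_i+a_j-a_{ij}=q_i\T y_j+q_j\T y_i$,
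\[
\sum_j\lambda_j(a_i+a_j-a_{ij})=q_i\T\bar y.
\]
Hence $\bar y=(\sum_iq_iq_i\T)^{-1}\sum_{i,j}q_i\lambda_j(a_i+a_j-a_{ij})$. This linear function of the noiseless measurements defines $G$ and gives the bound on $GG\T$. The error of \eqref{eq:barycentric} is $\sum_i\lambda_i\tilde x_{B_i}+G\tilde z$, and its two terms are centered and independent. By convexity of the square, the second moment of the first term is at most $\sum_i\lambda_iP_{B_i}$, whatever the correlations.
\end{proof}

\begin{theorem}\label{the:remedy}
Assume that the network of Section~\ref{sec:poisson} is dense, which has probability at least $1-CL^n\mathrm{e}^{-ck}$. Then each agent other than the anchors can choose $n+1$ neighbors such that, after $t$ synchronous rounds of \eqref{eq:barycentric}, every agent holds a consistent estimator with
\begin{equation}\label{eq:remedy}
P\preceq\Big(\sigma^2+\frac{CL^2\sigma_m^2}{R}+2M^2\mathrm{e}^{-ct/L^2}\Big)I.
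\end{equation}
\end{theorem}
\begin{proof}
An agent $A$ that is not an anchor takes a regular simplex with center $p_A$ and circumradius $2/5$. It chooses one agent within distance $c_0$ of each vertex. Then $\frac13\le\norm{q_i}\le\frac12$, so these agents are pairwise linked. For $c_0$ small enough, all the assumptions of Lemma~\ref{lem:barycentric} hold. The anchors keep their initial estimators. The bounds are then at most $b_A^tI$, where $b_A^0=s_A^2$, $b_A^t=\sigma^2$ at the anchors, and elsewhere
\[
b_A^{t+1}=\sum_i\lambda_ib_{B_i}^t+C\sigma_m^2/R.
\]
Let $X_t$ be the Markov chain that moves from $p_A$ to $p_{B_i}$ with probability $\lambda_i$, and let $\tau$ be the time at which it reaches an anchor. Unrolling the recursion gives
\[
b_A^t\le\sigma^2+M^2\Pr[\tau>t]+C\sigma_m^2\,\E[\tau]/R.
\]
The stopped chain is a martingale in $(L+1)\mathbb{B}$ whose steps before $\tau$ have length at least $\frac13$. Applying optional stopping to $\norm{X_t}^2$ gives $\E[\tau]\le9(L+1)^2$ from every starting point. By Markov's inequality, each block of $\lceil18(L+1)^2\rceil$ steps reaches an anchor with probability at least $\frac12$. Thus $\Pr[\tau>t]\le2\exp(-ct/L^2)$.
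\end{proof}

The bound \eqref{eq:remedy} tends to $\sigma^2I$ as $t$ and $R$ grow. Even a centralized estimator cannot guarantee less when the initial correlations are unknown. Indeed, a common error $\epsilon x$ with $\norm{x}=\sigma$ respects all the initial bounds and changes no measurement.

\section{Discussion}\label{sec:discussion}

The usefulness conditions of \cite{cros2023distance} do not involve $\sigma_m^2$. Theorem~\ref{the:limit} shows that the same is true of the best accuracy of a whole network. Better sensors, nonlinear filters and simultaneous fusion of several links may save updates, but they do not change \eqref{eq:limit}. This statement concerns one direction at a time. For a single bound that must serve all directions, Theorem~\ref{the:limit} leaves a factor $n$.

The lower bounds concern the accuracy that can be guaranteed. The actual errors in a given run may be smaller. These lower bounds also remain valid if the bounds are inflated between updates, for example by process noise, as long as the links and their directions are fixed. Inflation preserves the conclusion of Lemma~\ref{lem:flex}.

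Some irregularity of the network is necessary for screening. On an exact square grid whose rows and columns reach anchors, \eqref{eq:link} gives $h_A=\sigma$ along both axes at every agent. This exception is fragile. If the agents other than $O$ are placed independently, with densities whose sum is at most the Poisson intensity, then \eqref{eq:mecke} is still an upper bound on the expected number of paths. Theorem~\ref{the:poisson}(a) therefore applies to a grid with small independent uniform perturbations, for a value of $k$ that depends on their size.

The updates behind Theorem~\ref{the:poisson}(b) are chosen for the benefit of the receiver. An agent prepares a different estimator for each neighbor, accurate along their link and possibly poor across it. Such updates need not reduce the sender's own trace or determinant. With SCI, elongated bounds are necessary to profit from a high density.

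\begin{proposition}\label{pro:round}
In any network, consider a sequence of SCI updates in which every bound $P_B$ supplied by a helper has condition number at most $\kappa$. Then every bound of an agent $H\ge1$ hops away from the anchors satisfies
\[
P\succeq\min\Big\{\frac{M^2}{n},\ \sigma^2\Big(1+\frac{n-1}{\kappa}\Big)^{H-1}\Big\}\,I.
\]
\end{proposition}
\begin{proof}
Let $\rho=1+(n-1)/\kappa$ and $\beta_H=\max\{n/M^2,\ \sigma^{-2}\rho^{1-H}\}$. It suffices to show that $\trace P^{-1}\le\beta_H$, which we do by induction on the updates. This holds initially. By \eqref{eq:sci}, it is preserved if $1/\sigma_B^2\le\beta_H$. For $H=1$, this follows from Lemma~\ref{lem:flex} applied to the flex $\sigma\mathbb{B}$. For $H\ge2$, the helper is at least $H-1$ hops from the anchors, so
\[
1/\sigma_B^2\le\lambda_{\max}(P_B^{-1})\le\trace(P_B^{-1})/\rho\le\beta_{H-1}/\rho\le\beta_H.\qedhere
\]
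\end{proof}

For isotropic bounds, the loss is a factor $n$ per hop at any density. This is the factor in the determinant condition of \cite{cros2023distance}. In contrast, the proof of Theorem~\ref{the:remedy} uses only isotropic bounds and one estimator per agent.

\section{Concluding remarks}\label{sec:conclusion}

For static networks and linearized distances, the accuracy that consistent local updates can guarantee is given by the largest flex. In Poisson networks it deteriorates exponentially with the distance to the anchors. In dense networks, the length scale of this deterioration is $k^{2/(n-1)}$, and sharing the distances between neighbors removes the exponential loss.

Three questions remain. First, the constants in Theorem~\ref{the:poisson} have not been optimized, and we do not know the exact rate. Second, its part (b) requires $k$ to exceed a multiple of $\log L$. For a fixed degree and $L\to\infty$, the information would have to be routed around holes. Finally, agents that move relative to each other create new link directions over time. The reach of their cooperation should then depend on the balance between this gain and the process noise.

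\begin{thebibliography}{99}

\bibitem{ajgl2018}
J.~Ajgl and O.~Straka.
Fusion of multiple estimates by covariance intersection: Why and how it is suboptimal.
\emph{Int. J. Appl. Math. Comput. Sci.}, 28(3), 2018.

\bibitem{barooah2009}
P.~Barooah and J.~P. Hespanha.
Error scaling laws for linear optimal estimation from relative measurements.
\emph{IEEE Trans. Inf. Theory}, 55(12), 2009.

\bibitem{carrillo2013}
L.~C. Carrillo-Arce, E.~D. Nerurkar, J.~L. Gordillo, and S.~I. Roumeliotis.
Decentralized multi-robot cooperative localization using covariance intersection.
In \emph{Proc. IEEE/RSJ IROS}, 2013.

\bibitem{chang2021}
T.-K. Chang, K.~Chen, and A.~Mehta.
Resilient and consistent multirobot cooperative localization with covariance intersection.
arXiv:2108.08789, 2021.

\bibitem{cros2023distance}
C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha.
Fusion of distance measurements between agents with unknown correlations.
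arXiv:2306.05875, 2023.

\bibitem{cros2023optimality}
C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha.
Optimality of split covariance intersection fusion.
arXiv:2307.14741, 2023.

\bibitem{cros2025}
C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha.
Revisiting split covariance intersection: Correlated components and optimality.
arXiv:2501.07915, 2025.

\bibitem{ding2023}
Y.~Ding, Y.~Cong, X.~Wang, and L.~Cheng.
Cooperative filtering with range measurements: A distributed constrained zonotopic method.
arXiv:2309.01185, 2023.

\bibitem{elfving1952}
G.~Elfving.
Optimum allocation in linear regression theory.
\emph{Ann. Math. Statist.}, 23(2), 1952.

\bibitem{julier1997}
S.~J. Julier and J.~K. Uhlmann.
A non-divergent estimation algorithm in the presence of unknown correlations.
In \emph{Proc. American Control Conference}, 1997.

\bibitem{julier2001}
S.~J. Julier and J.~K. Uhlmann.
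General decentralized data fusion with covariance intersection (CI).
In \emph{Handbook of Multisensor Data Fusion}. CRC Press, 2001.

\bibitem{khan2009}
U.~A. Khan, S.~Kar, and J.~M.~F. Moura.
Distributed sensor localization in random environments using minimal number of anchor nodes.
\emph{IEEE Trans. Signal Process.}, 57(5), 2009.

\bibitem{kiefer1960}
J.~Kiefer and J.~Wolfowitz.
The equivalence of two extremum problems.
\emph{Canad. J. Math.}, 12, 1960.

\bibitem{last2017}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{lochowski2013}
R.~M. {\L}ochowski and P.~Mi{\l}o\'s.
On truncated variation, upward truncated variation and downward truncated variation for diffusions.
\emph{Stochastic Process. Appl.}, 123(2), 2013.

\bibitem{mackworth1977}
A.~K. Mackworth.
Consistency in networks of relations.
\emph{Artificial Intelligence}, 8(1), 1977.

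\bibitem{reinhardt2015}
M.~Reinhardt, B.~Noack, P.~O. Arambel, and U.~D. Hanebeck.
Minimum covariance bounds for the fusion under unknown correlations.
\emph{IEEE Signal Process. Lett.}, 22(9), 2015.

\bibitem{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{shen2010}
Y.~Shen, H.~Wymeersch, and M.~Z. Win.
Fundamental limits of wideband localization, Part II: Cooperative networks.
\emph{IEEE Trans. Inf. Theory}, 56(10), 2010.

\bibitem{trumpf2025}
J.~Trumpf, B.~Zamani, and C.~Manzie.
Conservative fusion of unbiased partial state estimates: CI is optimal.
arXiv:2507.16216, 2025.

\end{thebibliography}

\end{document}
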